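# EXTENDING WEAKLY CONVEX FUNCTIONS TO SATISFY AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Linear convergence of ε-descent methods for weakly convex minimization rests on two assumptions: a subdifferential error bound and the separation of isocost surfaces. We show that the first one can always be arranged by adding a variable. For any $\rho>\rho_0$, every proper lsc $\rho_0$-weakly convex function has a $\rho$-weakly convex extension in one more variable that retains its approximate subgradients and satisfies a global error bound with constant $57/(\rho-\rho_0)$. Six additional variables give a constant of order $1/\sqrt{\rho(\rho-\rho_0)}$, and no number of variables gives a better order in the worst case. Consequently, under the error bound alone, the proximal point method may fail to converge, or may converge arbitrarily slowly. Moreover, in high dimension, for functions with $L$-Lipschitz gradient and error bound constant $114/L$, every randomized first-order algorithm needs of the order of $\eta^{-2}$ evaluations, in the worst case, to find a gradient of norm at most $\eta$. This is the same order as without the error bound.

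AMS subject classification: 65K10, 49J53, 90C26, 90C60

## 1. Motivation

A function $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is $\rho$-weakly convex ($\rho$-w.c.) when $h+\frac\rho2\|\cdot\|^2$ is convex. For such functions, van Ackooij, Atenas and Sagastizábal [AAS24] study the enlargement given, at $x\in\operatorname{dom}h$, by

$$g\in\partial^\rho_\varepsilon h(x)\iff h(x')\ge h(x)+\langle g,x'-x\rangle-\tfrac\rho2\|x'-x\|^2-\varepsilon\quad\text{for all }x'; \tag{1}$$

see also [Bed+22; Kha+23]. The case $\varepsilon=0$ is the usual subdifferential $\partial h(x)$. On this object they build a pattern of descent, designed to cover proximal and bundle methods:

$$x_{n+1}=x_n-t_nd_n,\qquad d_n\in\partial^\rho_{\varepsilon_n}h(x_n),\qquad 0<t_{\tt low}\le t_n\le t^{\tt up}, \tag{2}$$

$$h(x_{n+1})+\tfrac\rho2\|x_{n+1}-x_n\|^2\le h(x_n)-m\big(t_n\|d_n\|^2+\varepsilon_n\big),\qquad m\in(0,1). \tag{3}$$

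Their main convergence result, [AAS24, Thm. 4.4], states that these sequences converge linearly if $h$ is level-bounded and its critical set $S_h=(\partial h)^{-1}(0)$ has two properties. One is the error bound

$$\operatorname{dist}(x,S_h)\le\ell\|g\|\quad\text{for } g\in\partial h(x), \tag{4}$$

required for small $g$ and on sublevel sets. We call (4) *global* when it holds without these restrictions. The other is the separation of isocost surfaces: for some $\delta>0$,

$$s,s'\in S_h,\quad\|s-s'\|\le\delta\quad\Longrightarrow\quad h(s)=h(s'). \tag{5}$$

This pair of assumptions goes back to Luo and Tseng [LT93]. It is the basis of [Ate+23], and it implies the Kurdyka-Łojasiewicz inequality with exponent $1/2$ [LP18].

Of the two, (4) looks like the source of the linear rate, and one may hope that it gives convergence, or some gain in speed, by itself. When $S_h$ is replaced by a set of minimizers this is so, and the error bound is then closely tied to the Polyak-Łojasiewicz inequality [DL18; LDZ24; RB25]. Accordingly, the complexity lower bound of [YFL23] for that setting is logarithmic in the accuracy. On the negative side, [Bol+17, § 6.2] shows that error bounds in terms of function values need not imply a Kurdyka-Łojasiewicz inequality. Nonconvergent descent trajectories [PM82; AMA05] and polynomial complexity lower bounds [Car+20; LP26] are known when no error bound is imposed.

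We prove that *every* function satisfies (4) once it is suitably extended to one more variable, at the cost of an arbitrarily small increase of the w.c. parameter. The extension keeps the descent sequences of the original function. With a few more variables, algorithms are unlikely to detect the new critical points. Examples and lower bounds for general functions therefore carry over to functions satisfying (4). We are not aware of an earlier extension result of this kind, nor of a polynomial complexity lower bound under (4) with $\rho\ell$ bounded by an absolute constant.

Section 2 introduces the extensions of interest and describes their possible critical points in terms of (1). Section 3 has the two main theorems: the first adds one variable, and the second determines the best constant $\ell$ up to an absolute factor. In Section 4 we examine how far (5) can be weakened in [AAS24, Thm. 4.4]. Section 5 deals with arbitrary algorithms.

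## 2. Extensions and approximate subgradients

All functions are proper and lsc. For a function that is not weakly convex, $\partial$ is the Mordukhovich subdifferential; for w.c. functions it agrees with those of Fréchet and Clarke. Points of $\mathbb R^N\times\mathbb R^k$ are written $z=(x,y)$. If $h$ is $\rho$-w.c., $\lambda>0$ and $\lambda\rho<1$, then $\operatorname{prox}_{\lambda h}(z)$ is the unique point $z^+$ with $z-z^+\in\lambda\partial h(z^+)$.

2.1. **Faithful extensions.** Let $f$ be $\rho$-w.c. on $\mathbb R^N$. A $\rho$-w.c. function $h$ on $\mathbb R^N\times\mathbb R^k$ is a *$\rho$-faithful extension* of $f$ if $h(\cdot,0)=f$ and

$$\partial^\rho_\varepsilon f(x)\times\{0\}\subset\partial^\rho_\varepsilon h(x,0)\quad\text{for all }x\in\operatorname{dom}f,\ \varepsilon\ge0.$$

In this case, if $\{x_n\}$ satisfies (2)–(3) for $f$, then $\{(x_n,0)\}$ does so for $h$, with the same parameters. Also, $\operatorname{prox}_{\lambda h}(x,0)=(\operatorname{prox}_{\lambda f}(x),0)$.

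The next result identifies the $\varepsilon$-critical points of $f$ with projections of exact critical points of its extensions.

**Proposition 2.1** (Critical points of extensions)**.** *Let $f$ be $\rho$-w.c., with $\rho>0$.*

(i) *A $\rho$-w.c. function $h$ with $h(\cdot,0)=f$ is $\rho$-faithful if and only if $h(x,y)\ge f(x)-\frac\rho2\|y\|^2$ everywhere.*

(ii) *A point $(a,\bar y)$ is critical for some $\rho$-faithful extension of $f$ if and only if $a\in\operatorname{dom}f$ and $0\in\partial^\rho_\varepsilon f(a)$ for $\varepsilon=\rho\|\bar y\|^2$.*

*Proof.* In (i), sufficiency follows from (1). For necessity, note that $f$ is the supremum of its minorants $q$ for which $q+\frac\rho2\|\cdot\|^2$ is affine. Fix $x_0\in\operatorname{dom}f$. Each such minorant can be written as

$$q=f(x_0)+\langle g,\cdot-x_0\rangle-\tfrac\rho2\|\cdot-x_0\|^2-\varepsilon,\qquad\varepsilon\ge0,\quad g\in\partial^\rho_\varepsilon f(x_0).$$

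Faithfulness gives $h(x,y)\ge q(x)-\frac\rho2\|y\|^2$, and we take the supremum over $q$.

For (ii), suppose that $0\in\partial h(a,\bar y)$. By (1) and item (i), for all $x$,

$$f(x)\ge h(a,\bar y)-\tfrac\rho2\big(\|x-a\|^2+\|\bar y\|^2\big)\ge f(a)-\tfrac\rho2\|x-a\|^2-\rho\|\bar y\|^2,$$

which is the stated condition. Conversely, under that condition,

$$h(x,y)=\max\Big\{f(x)-\tfrac\rho2\|y\|^2,\ \ f(a)-\tfrac\rho2\|\bar y\|^2-\tfrac\rho2\|(x,y)-(a,\bar y)\|^2\Big\}$$

is a $\rho$-faithful extension. At $(a,\bar y)$ its second term is active and has zero gradient. □

2.2. **An elementary perturbation.** A new critical point may come with nearly critical points around it, and these could violate (4). To avoid this, we make a single directional derivative vanish at the chosen point and grow linearly away from it. For a vector $G$ and $R>0$, let

$$\phi_{G,R}(\zeta)=\big(1-\|\zeta\|/R\big)_+^2\,\langle G,\zeta\rangle .$$

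**Lemma 2.2** (Properties of the perturbation)**.** *Write $\phi=\phi_{G,R}$.*

(i) *The function $\phi$ is differentiable, $\nabla\phi$ is Lipschitz with constant $4\|G\|/R$, and $\nabla\phi(0)=G$. Both $\phi$ and $\nabla\phi$ vanish for $\|\zeta\|\ge R$, and $|\phi|\le\frac4{27}R\|G\|$.*

(ii) *Suppose that $R=\sigma/2$ and $G=\sigma e+g$, where $\|e\|=1$, $g\perp e$ and $\|g\|\le\sigma$. Then*

$$\sigma+\langle e,\zeta\rangle-\langle e,\nabla\phi(\zeta)\rangle\ge\|\zeta\|\quad\text{whenever }\|\zeta\|\le R .$$

*Proof.* For $0<\|\zeta\|<R$ put $v=\|\zeta\|/R$ and $\nu=\zeta/\|\zeta\|$. Then

$$\nabla\phi(\zeta)=(1-v)^2G-2v(1-v)\langle G,\nu\rangle\nu, \tag{6}$$

which extends continuously to $v=0$ and $v=1$. For a unit vector $w$ and $c=\langle\nu,w\rangle$,

$$\langle\nabla^2\phi(\zeta)w,w\rangle=\frac2R\Big(vc^2\langle G,\nu\rangle-(1-v)\big\langle G,\,2cw+(1-c^2)\nu\big\rangle\Big).$$

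As $\|2cw+(1-c^2)\nu\|^2=4-3(1-c^2)^2\le4$, the Hessian has norm at most $4\|G\|/R$. Together with $v(1-v)^2\le4/27$, this proves (i).

For (ii), let $\alpha=\langle e,\nu\rangle$, so that $\langle G,\nu\rangle\alpha\ge\sigma(\alpha^2-|\alpha|)\ge-\sigma/4$. By (6),

$$\sigma-\langle e,\nabla\phi(\zeta)\rangle\ge\sigma\Big(v(2-v)-\tfrac12v(1-v)\Big)\ge\sigma v=2\|\zeta\| .$$

It remains to add $\langle e,\zeta\rangle\ge-\|\zeta\|$. □

## 3. Extension principles

3.1. **One additional variable.** We place copies of $\phi$ above the original space, at heights comparable to the size of the subgradients below. The balls used have radius proportional to their height, in the manner of Whitney's coverings [Whi34]. No convexity is needed. The case $k=1$ is the main one, and larger $k$ will serve in Section 5.

**Theorem 3.1** (Extension with an error bound)**.** *Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper and lsc. Take $\tau>0$, $k\ge1$ and a unit vector $u\in\mathbb R^k$, and put $\mu=\tau/13$. There is a function $\Psi$ on $\mathbb R^N\times\mathbb R^k$, with $\tau$-Lipschitz gradient, such that the following holds for $h(x,y)=f(x)+\Psi(x,y)$.*

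(i) *$\Psi(x,y)\ge\frac\mu{13}\|y\|^2$ everywhere. Outside the cone*

$$K_u=\Big\{(x,y):\langle y,u\rangle>\tfrac{\sqrt3}2\|y\|\Big\},$$

*we have $\Psi(x,y)=\frac\mu2\|y\|^2$ and $\nabla\Psi(x,y)=(0,\mu y)$.*

(ii) *The function $h$ satisfies the global error bound (4) with $\ell=57/\tau$.*

(iii) *The set $S_h$ consists of $S_f\times\{0\}$ and countably many isolated points.*

*In particular, $\inf h=\inf f$, and $h$ is level-bounded if $f$ is. If $f$ is $\rho_0$-w.c., then $h$ is a $(\rho_0+\tau)$-faithful extension of $f$.*

*Proof.* For $j\in\mathbb Z$ put $\sigma_j=3^j$, and let $Z_j$ be the set of points at which $f$ has a subgradient of norm at most $\mu\sigma_j$. Take a maximal subset $A_j\subset Z_j$ with mutual distances at least $\sigma_j$. For each $a\in A_j$ fix one such subgradient $g_a$, and define the *site* $s=(a,\sigma_ju)$, with

$$G_s=(g_a/\mu,\ \sigma_ju),\qquad R_s=\sigma_j/2 .$$

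The open balls $B_s$ of center $s$ and radius $R_s$ are contained in $K_u$. They are pairwise disjoint. For equal $j$ this follows from the choice of $A_j$, and for different $j$ from the fact that $\sigma_j/2<\langle y,u\rangle<3\sigma_j/2$ on $B_s$. Define

$$\Psi(z)=\mu\Big(\tfrac12\|y\|^2-\sum_s\phi_{G_s,R_s}(z-s)\Big).$$

Since $\|G_s\|\le\sqrt2\sigma_j$, each of the countably many summands has an $8\sqrt2$-Lipschitz gradient. The same is true of every finite partial sum, as one sees by splitting a segment where it crosses the boundaries of the balls. At any point, the partial sums and their gradients are eventually constant. Hence both the Lipschitz estimate and the quadratic bound on the first-order Taylor remainder pass to the limit. Thus $\Psi$ is differentiable, and $\nabla\Psi$ is Lipschitz with constant $\mu(1+8\sqrt2)\le\tau$.

On $B_s$ we have $\sigma_j\le2\|y\|$, so the corresponding summand is at most $\frac{8\sqrt2}{27}\|y\|^2$. Since $\frac12-\frac{8\sqrt2}{27}>\frac1{13}$, item (i) follows.

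By the sum rule [RW09, Ex. 8.8], the subgradients of $h$ at $z=(x,y)$ are the vectors

$$w=(g,0)+\nabla\Psi(z),\qquad g\in\partial f(x).$$

Every site is critical, because $\nabla\Psi(s)=(-g_a,0)$. If $z\in B_s$, Lemma 2.2(ii) with $e=(0,u)$ gives, whatever $g$ is,

$$\|w\|\ge\langle\nabla\Psi(z),e\rangle\ge\mu\|z-s\| . \tag{7}$$

If $z$ is in none of the balls, then $w=(g,\mu y)$. When $g=0$, the point $(x,0)$ is critical and lies at distance $\|w\|/\mu$ from $z$. Otherwise, choose $j$ with $\sigma_j/3<\|g\|/\mu\le\sigma_j$. Then $x\in Z_j$, and by maximality some $a\in A_j$ satisfies $\|x-a\|<\sigma_j$. For its site,

$$\|z-s\|\le\sqrt2\sigma_j+\|y\|\le\frac{3\sqrt2\|g\|+\mu\|y\|}\mu\le\frac{\sqrt{19}}\mu\|w\| .$$

As $13\sqrt{19}<57$, we obtain (ii). Item (iii) follows from (7) and from the formula for $w$ outside the balls. The last assertions follow from (i) and Proposition 2.1(i). □

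The original form of the Luo-Tseng condition is covered too. Suppose that $f$ is the sum of a convex function and a function with $L$-Lipschitz gradient, and include $\Psi$ in the smooth part of $h$. If $z^+$ is the proximal gradient step from $z$ with unit stepsize, then $\partial h(z^+)$ has an element of norm at most $(1+L+\tau)\|z-z^+\|$. As in [DL18], this yields

$$\operatorname{dist}(z,S_h)\le\big(1+\ell(1+L+\tau)\big)\|z-z^+\| .$$

3.2. **The best constant.** When $\tau=\rho-\rho_0$ is much smaller than $\rho$, the order $1/\tau$ can be improved. The sites must then be so dense that the perturbations overlap, and we combine them by a maximum instead of a sum. To prevent one perturbation from covering the critical point of another, we move each site in five further variables, according to the value of $f$ below it. The coding used for this is of a classical kind, related to the constructions in [Whi35; Ass83].

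**Lemma 3.2** (Coding of function values)**.** *There is a map $Y:\mathbb R\to\mathbb R^5$ with $\|Y\|\le2$ such that*

$$\|Y(v)-Y(v')\|\ge\tfrac1{20}|v-v'|^{1/4}\quad\text{whenever }|v-v'|\le\tfrac12 .$$

*Proof.* Expand the fractional part of $v$ in base $4^5$, and identify its $n$th digit with a vector $D_n\in\{0,1,2,3\}^5$. Put $Y(v)=\sum_{n\ge1}5^{-n}D_n$, which has norm at most $3\sqrt5/4$. If $0<|v-v'|\le\frac12$, the two fractional parts differ by at least $|v-v'|$. Let $n$ be the first place where their digits differ. Then $|v-v'|\le4^{5(1-n)}\le5^{4(1-n)}$. On the other hand, some coordinate of $Y(v)-Y(v')$ has modulus at least $5^{-n}-3\sum_{l>n}5^{-l}=5^{-n}/4$. □

**Theorem 3.3** (Optimal order of the error bound constant)**.** *There is an absolute constant $C$ such that the following holds for all $0\le\rho_0<\rho$.*

(i) *Every proper lsc $\rho_0$-w.c. function on $\mathbb R^N$ has a $\rho$-faithful extension to $\mathbb R^{N+6}$ that satisfies the global error bound with*

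$$\ell=\frac{C}{\sqrt{\rho(\rho-\rho_0)}}.$$

*The extension is level-bounded if the function is.*

(ii) *There is a level-bounded $\rho_0$-w.c. function on $\mathbb R$ such that, if a $\rho$-faithful extension of it in any number of variables satisfies the global error bound, then*

$$\ell\ge\frac1{\sqrt{2\rho(\rho-\rho_0)}} .$$

*Proof.* Put $\tau=\rho-\rho_0$. For (ii), let $f(x)=-x-\frac{\rho_0}2x^2$ on $[0,1/\tau]$ and $f=+\infty$ elsewhere. Let $(a,y)$ be a critical point of a $\rho$-faithful extension $h$. By Proposition 2.1(ii), $a\in[0,1/\tau]$, and (1) at $x'=1/\tau$ gives

$$\rho\|y\|^2\ge f(a)-f(\tfrac1\tau)-\tfrac\rho2\big(\tfrac1\tau-a\big)^2=\frac1{2\tau}+\Big(\frac\rho\tau-1\Big)a-\frac{\rho+\rho_0}2a^2\ge\frac1{2\tau}-\rho a^2 .$$

Thus $\operatorname{dist}(0,S_h)^2\ge1/(2\rho\tau)$. Since $(-1,0)\in\partial h(0,0)$, item (ii) follows.

We turn to (i). If $\rho_0\le\rho/2$, then $57/\tau\le57\sqrt2/\sqrt{\rho\tau}$, and Theorem 3.1 with $k=6$ applies. Otherwise, dividing $f$ by $\rho$, we may assume that $\rho=1$ and $\rho_0>\frac12$.

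*Construction.* Write $y=(y_0,\hat y)\in\mathbb R\times\mathbb R^5$. Let $e$ be the unit vector of the coordinate $y_0$, and let $\Lambda(x,y)=(\sqrt\tau x,y)$. Put

$$c_0=2^{-21},\qquad\sigma_j=3^j,\qquad\gamma_j=c_0\sqrt\tau\,\sigma_j\qquad(j\in\mathbb Z).$$

Among the points at which $f$ has a subgradient of norm at most $\gamma_j$, choose a maximal set $A_j$ with mutual distances at least $\sigma_j$. We drop the index $j$ when it is fixed. To $a\in A_j$ we associate the site and the function

$$s=(a,\sigma,\hat y_a),\quad\text{where }\hat y_a=\frac\sigma8\,Y\Big(\frac{\tau f(a)}{\sigma^2}\Big),\qquad h_s(z)=f(a)-\frac{\rho_0}2\|x-a\|^2+\frac19P\big(\Lambda(z-s)\big),$$

with

$$P(\zeta)=\tfrac12\big(\sigma+\langle e,\zeta\rangle\big)^2-\phi_{\sigma e,\sigma/2}(\zeta)-\tfrac14\|\zeta\|^2+\tfrac1{32}\sigma^2 .$$

By Lemma 2.2, $P$ is $9$-w.c. Hence $h_s$ is $1$-w.c., because $\rho_0+\tau=1$. The same lemma gives $\nabla h_s(s)=0$ and

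$$\langle\nabla h_s(z),e\rangle\ge\tfrac1{18}\|\Lambda(z-s)\|\quad\text{on }E_s=\{z:\|\Lambda(z-s)\|<\sigma/2\}. \tag{8}$$

Define the lsc $1$-w.c. function

$$h=\max\Big\{b,\ \sup_sh_s\Big\},\qquad\text{where }b(x,y)=f(x)+\tfrac1{18}\|y\|^2 .$$

With $\zeta=\Lambda(z-s)$, the subgradient inequality for $f$ at $a$ yields

$$h_s(z)-b(z)\le c_0\sigma\|\zeta\|+\tfrac19\Big(\tfrac1{32}\sigma^2-\tfrac14\|\zeta\|^2-\phi_{\sigma e,\sigma/2}(\zeta)\Big).$$

Outside $E_s$, the right-hand side is at most $(2c_0-\frac1{72})\|\zeta\|^2<0$. On $E_s$ we have $\sigma/2<y_0<3\sigma/2$, and the right-hand side is at most $\sigma^2/4\le y_0^2$. Therefore

$$h_s<b\ \text{ outside }E_s,\qquad b\le h\le b+y_0^2\ \text{ everywhere.} \tag{9}$$

In particular, $h$ is a $1$-faithful extension of $f$, and it is level-bounded if $f$ is.

*Every site is critical.* It suffices to show that $h(s)=h_s(s)$. Since $\|\hat y_a\|\le\sigma/4$, we have $h_s(s)\ge b(s)$. By (9), functions from other layers $j$ are smaller than $b$ at $s$. Let $s'$ be the site of another point $a'\in A_j$, and put

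$$d=\|a-a'\|,\qquad V=f(a')-f(a),\qquad W=V-\tfrac{\rho_0}2d^2 .$$

The subgradient inequality at $a'$ gives $W\le\gamma d$. Because $s-s'\perp e$,

$$h_{s'}(s)-h_s(s)=W-\tfrac1{36}\big(\tau d^2+\|\hat y_a-\hat y_{a'}\|^2\big).$$

This is nonpositive if $W\le\tau d^2/36$. In the opposite case, $d<36\gamma/\tau$ and

$$\tfrac14d^2\le V\le\tfrac12d^2+\gamma d\le684\,c_0^2\,\frac{\sigma^2}\tau\le\frac{\sigma^2}{2\tau}.$$

Lemma 3.2 then applies, and

$$\|\hat y_a-\hat y_{a'}\|^2\ge\frac{\sigma\sqrt{\tau V}}{160^2}\ge\frac{\gamma d}{51200\,c_0}\ge36\gamma d\ge36W .$$

So $h_{s'}(s)\le h_s(s)$ in both cases.

*The error bound.* Let $w\in\partial h(z)$. Note that a point with $y_0\ne0$ has a neighborhood that meets only finitely many of the sets $E_s$.

Suppose first that $z$ belongs to some $E_s$. Let $r$ be the least value of $\|\Lambda(z-s)\|$ among these sites, so that $r\ge\sqrt\tau\operatorname{dist}(z,S_h)$. Near $t=0$, the function $t\mapsto h(z-te)$ is a maximum of finitely many $C^1$ functions of $t$. Each piece that is active at $z$ has derivative at least $r/18$ in the direction $e$. For the pieces $h_s$ this follows from (8) and (9), and for $b$ from $y_0>\sigma/2>r$. Hence

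$$h(z-te)\le h(z)-tr/18+o(t)\quad\text{as }t\downarrow0 .$$

Comparing with (1), we find $\langle w,e\rangle\ge r/18$. Thus $\operatorname{dist}(z,S_h)\le18\|w\|/\sqrt\tau$.

Suppose now that $z$ belongs to no $E_s$. Then $\partial h(z)=\partial b(z)$. Indeed, if $y_0\neq0$, lower semicontinuity of $b$ and (9) show that $h=b$ near $z$. If $y_0=0$, the second part of (9) shows that the Fréchet subdifferentials agree. So $w=(g,y/9)$ with $g\in\partial f(x)$. If $g=0$, then $(x,0)$ is critical. If not, choose $j$ with $\gamma_j/3<\|g\|\le\gamma_j$; by maximality of $A_j$, some site lies within $2\sigma_j$ of $(x,0)$. In either case,

$$\operatorname{dist}(z,S_h)\le\frac{6\|g\|}{c_0\sqrt\tau}+\|y\|\le\Big(\frac6{c_0}+9\Big)\frac{\|w\|}{\sqrt\tau}.\qquad\square$$

## 4. Consequences for ε-descent patterns

4.1. **Descent under the error bound alone.** Up to one more variable and an arbitrarily small change of parameters, the error bound excludes no descent sequence.

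**Corollary 4.1** (All descent sequences occur)**.** *Let $f$ be proper, lsc and $\rho_0$-w.c. on $\mathbb R^N$, and let $\{x_n\}$ satisfy (2)–(3) for $f$ with parameters $\rho_0$ and $m$. Take $0<\tau<2m/t^{\tt up}$. There is a $(\rho_0+\tau)$-w.c. function $h$ on $\mathbb R^{N+1}$, with $h(\cdot,0)=f$ and global error bound constant $57/\tau$, for which $\{(x_n,0)\}$ satisfies (2)–(3) with parameters $\rho_0+\tau$ and $m-\tau t^{\tt up}/2$.*

*Proof.* The enlargement (1) grows with $\rho$, and $\frac\tau2\|x_{n+1}-x_n\|^2\le\frac12\tau t^{\tt up}\,t_n\|d_n\|^2$. So (2)–(3) hold for $f$ with the new parameters. Apply Theorem 3.1 with $k=1$. □

The basic instance of the pattern in [AAS24, § 4] is the proximal point method

$$z_{n+1}=\operatorname{prox}_{\lambda h}(z_n),\qquad\lambda=t/(1+\rho t). \tag{10}$$

It satisfies (2)–(3) with $t_n=t$ and any $m\le1$. Already for this method, the conclusions of [AAS24, Thm. 4.4] are lost without (5).

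**Proposition 4.2** (No convergence and no rate)**.** *Let $\rho,t>0$. Each of the following occurs for some finite, level-bounded, $\rho$-w.c. function $h$ that satisfies the global error bound with $\ell=58/\rho$.*

(i) *On $\mathbb R^3$, the cluster points of a sequence (10) form a circle.*

(ii) *Given any positive sequence $\omega_n\to0$, a sequence (10) on $\mathbb R^2$ converges to the unique minimizer $\bar z$, but $\|z_n-\bar z\|\ge\omega_n$ and $h(z_n)-h(\bar z)\ge\omega_n$ for all large $n$.*

*Proof.* Put $\rho_0=\rho/58$. By Theorem 3.1 with $\tau=\rho-\rho_0$, it is enough to produce each behavior with a finite, level-bounded, $\rho_0$-w.c. function $f$ of one variable fewer.

For (i) we use a discrete version of the classical spiral [PM82; AMA05]. In $\mathbb R^2=\mathbb C$, let

$$x_n=(1+n^{-1/4})\exp(\mathrm i\log n),\qquad p_n=x_{n-1}-x_n,\qquad v_n=\frac1\lambda\sum_{l>n}\|p_l\|^2 .$$

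Then $\|p_n\|$ and $v_n$ are $O(1/n)$, and $\|p_{n+1}-p_n\|=O(1/n^2)$. For $i\ne j$, put $n=\min\{i,j\}$, $n'=\max\{i,j\}$, and

$$Q_{ij}:=\lambda(v_i-v_j)+\langle p_i,x_j-x_i\rangle=\pm\sum_{l=n+1}^{n'}\langle p_l-p_i,p_l\rangle .$$

If $n'\le2n$, the sum is $O((n'-n)^2/n^3)$, while comparing arguments gives $\|x_i-x_j\|\ge c(n'-n)/n$ for an absolute $c>0$. If $n'>2n$, the first expression is $O(1/n)$, while comparing moduli gives $\|x_i-x_j\|\ge cn^{-1/4}$. In both cases $|Q_{ij}|=O(n^{-1/2})\|x_i-x_j\|^2$. Hence, for $n_0$ large and all $i,j\ge n_0$, the functions

$$q_i(x)=v_i+\lambda^{-1}\langle p_i,x-x_i\rangle-\tfrac{\rho_0}2\|x-x_i\|^2$$

satisfy $q_i(x_j)\le v_j=q_j(x_j)$. Let $f=\max\{\sup_{i\ge n_0}q_i,\ \|\cdot\|^2-4\}$. For $n\ge n_0$, the function $q_n$ is active at $x_n$, so $p_n\in\lambda\partial f(x_n)$. This means that $x_n=\operatorname{prox}_{\lambda f}(x_{n-1})$. The cluster points of $\{x_n\}$ form the unit circle.

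For (ii), choose integers $1\le n_1<n_2<\cdots$ such that $\omega_n\le8^{-j}$ for $n\ge n_j$, and put

$$p_l=\sum_{j\ge1}2^{-j}(1+\lambda\rho_0)^{-|l-n_j|},\qquad x_n=\sum_{l>n}p_l .$$

Then $x_n\downarrow0$ and $|p_n-p_{n+1}|\le\lambda\rho_0p_{n+1}=\lambda\rho_0(x_n-x_{n+1})$. Define $f'(x_n)=p_n/\lambda$, with $f'$ affine between consecutive points and constant beyond $x_0$. Let $f'(x)=\rho_0x$ for $x\le0$, and $f(0)=0$. Then $f'$ is $\rho_0$-Lipschitz, $f$ is level-bounded with $S_f=\{0\}$, and $x_n=\operatorname{prox}_{\lambda f}(x_{n-1})$. If $n_j\le n<l=n_{j+1}$, then

$$x_n\ge p_l\ge2^{-j-1},\qquad f(x_n)\ge f(x_{l-1})-f(x_l)\ge\frac{p_l^2}{2\lambda}\ge\frac{4^{-j-1}}{2\lambda}.$$

Both bounds exceed $8^{-j}\ge\omega_n$ for large $j$. □

In example (ii) the critical set is countable, by Theorem 3.1(iii). So the linear rate is also lost if (5) is replaced by constancy of $h$ on each connected component of $S_h$.

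4.2. **How much separation is needed.** Consider the condition

$$s,s'\in S_h,\quad\|s-s'\|\le\delta\quad\Longrightarrow\quad|h(s)-h(s')|\le\theta\|s-s'\|^2. \tag{11}$$

For $\theta=0$ this is (5). For $\theta=\rho/2$ it holds for every $\rho$-w.c. function, by (1), and Proposition 4.2 shows that this value is insufficient. A short variant of the usual argument [LT93; Ate+23] shows that a small positive $\theta$ is enough.

**Proposition 4.3** (Quadratic separation)**.** *Let $h$ be proper, lsc, $\rho$-w.c. and bounded below, and let $\{x_n\}$ satisfy (2)–(3). Suppose that (4) holds whenever $\|g\|\le\delta$ and $h(x)\le h(x_0)+1$. There is $\theta>0$, depending only on $\rho,\ell,m,t_{\tt low},t^{\tt up}$, such that under (11) the iterates converge R-linearly to a critical point $\bar x$, and $h(x_n)\to h(\bar x)$ Q-linearly.*

*Proof.* Below, $C$ denotes constants that depend only on the listed parameters, and $n$ is large. Put

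$$\alpha_n=h(x_n)-h(x_{n+1}),\qquad\tilde h=\lim h(x_n),\qquad\varphi_n=h(x_n)-\tilde h=\sum_{l\ge n}\alpha_l .$$

By (2)–(3), the numbers $\|d_n\|^2$, $\varepsilon_n$ and $\|x_{n+1}-x_n\|^2$ are at most $C\alpha_n$. The Brøndsted-Rockafellar theorem [AAS24, Thm. 3.2] provides $x_n'$ and $g_n\in\partial h(x_n')$ with

$$\|x'_n-x_n\|\le\sqrt{\varepsilon_n},\qquad\|g_n-d_n\|\le(1+\rho)\sqrt{\varepsilon_n}.$$

By (1), $h(x_n')\le h(x_n)+C\alpha_n$, so (4) applies at $x'_n$. As $S_h$ is closed, there is $s_n\in S_h$ with $\|x_n-s_n\|^2\le C\alpha_n$. Using (1) for $d_n$ and for $0\in\partial h(s_n)$, we get $|h(x_n)-h(s_n)|\le C\alpha_n$. Also, $\|s_n-s_{n+1}\|^2\le C(\alpha_n+\alpha_{n+1})$. Therefore $h(s_n)\to\tilde h$, and (11) gives

$$\varphi_n\le C\alpha_n+\sum_{l\ge n}|h(s_l)-h(s_{l+1})|\le C\alpha_n+C\theta\varphi_n .$$

For $\theta=1/(2C)$ this yields $\varphi_n\le2C(\varphi_n-\varphi_{n+1})$, which is the Q-linear rate. Since $\|x_{n+1}-x_n\|^2\le C\varphi_n$, the iterates converge R-linearly to $\bar x=\lim s_n\in S_h$. Finally, $h(\bar x)=\tilde h$ by (11). □

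Thus (5) may be relaxed to $|h(s)-h(s')|=O(\|s-s'\|^p)$ on $S_h$ for any $p>2$, but not for $p=2$.

## 5. Consequences for arbitrary algorithms

The error bound promises a critical point within distance $\ell\|g\|$, so a method that is not one of descent might try to exploit it. We show that, in high dimension, the promised point can be hidden. Hiding information in a random direction is a standard device [NY83; Car+20].

5.1. **Transfer of lower bounds.** An algorithm selects points $z$ adaptively, and possibly at random. At each of them it receives $h(z)$ and the set $\partial h(z)$. For $\rho$-w.c. functions, it may also be given $\operatorname{prox}_{\lambda h}(z)$, where $\lambda\rho<1$. Its output counts as a query.

**Theorem 5.1** (The new critical points are hidden)**.** *In the setting of Theorem 3.1, let $h_u$ be the extension constructed from $u$, and let $b(x,y)=f(x)+\frac\mu2\|y\|^2$. Draw $u$ uniformly from the unit sphere of $\mathbb R^k$. For any algorithm, with probability at least $1-T2^{-k}$, its first $T$ queries and their answers are the same for $h_u$ as for $b$, the same random seed being used. If $f$ is $\rho_0$-w.c., the answers may include proximal points with $\lambda(\rho_0+\tau)<1$.*

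*Proof.* The points $a$ and the vectors $g_a$ are chosen independently of $u$. By Theorem 3.1(i), the functions $h_u$ and $b$ have the same values and subdifferentials outside $K_u$. In the w.c. case, if $(x,y)\notin K_u$, then

$$\operatorname{prox}_{\lambda b}(x,y)=\big(\operatorname{prox}_{\lambda f}(x),\ y/(1+\lambda\mu)\big)$$

is outside $K_u$ as well. It is therefore the proximal point for $h_u$ too.

A fixed point belongs to $K_u$ with probability at most $2^{-k}$. This is clear if $k=1$ or $y=0$. Otherwise, the relevant vectors $u$ form a spherical cap whose area, as an integral over $\mathbb R^{k-1}$, is

$$\int_{\|v\|<1/2}\frac{dv}{\sqrt{1-\|v\|^2}}\le2^{1-k}\int_{\|v\|<1}\frac{dv}{\sqrt{1-\|v\|^2}} .$$

The last integral is the area of a hemisphere.

The queries made on $b$ do not depend on $u$. With probability at least $1-T2^{-k}$, the first $T$ of them avoid $K_u$. On that event the two runs coincide, by induction. □

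A query to $b$ can be answered with one query to $f$, and $\operatorname{dist}(0,\partial b(x,y))\ge\operatorname{dist}(0,\partial f(x))$. So a lower bound of $T$ queries survives the error bound, at the price of $O(\log T)$ variables.

We apply this to [Car+20, Thm. 2], in the first-order case. It provides an absolute constant $c_1>0$ with the following property. Given $L,\Delta,\eta>0$, there is a dimension $N$ such that, for every randomized algorithm using values and gradients, some $f:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ satisfies $\|\nabla f\|>\eta$ at the first $\lfloor c_1L\Delta/\eta^2\rfloor$ queries, with probability at least $1/2$.

**Corollary 5.2** (Complexity under the error bound)**.** *There is an absolute constant $c>0$ such that, for all $L,\Delta,\eta>0$, the following holds in some dimension $M$. For every randomized algorithm using values and gradients, there is $h:\mathbb R^M\to\mathbb R$ such that*

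– *$\nabla h$ is $L$-Lipschitz and $h(0)-\inf h\le\Delta$;*

– *$h$ satisfies the global error bound with $\ell=114/L$;*

– *with probability at least $1/3$, $\|\nabla h\|>\eta$ at each of the first $\lfloor cL\Delta/\eta^2\rfloor$ queries.*

*Proof.* Let $c=c_1/2$ and $T=\lfloor cL\Delta/\eta^2\rfloor$. Take the dimension $N$ corresponding to $L/2$, $\Delta$ and $\eta$. Choose $\tau=L/2$ and $k\ge1$ with $2^k\ge6T$, and put $M=N+k$. Running the given algorithm on $b$ defines an algorithm for functions $f$ on $\mathbb R^N$. Let $f$ be a hard function for the latter. By Theorem 5.1, the first $T$ queries on $h_u$ all have gradient norm greater than $\eta$ with probability at least $\frac12-\frac16$. This holds on average over $u$, hence for some $u$. The other properties come from Theorem 3.1. □

The order is optimal, since gradient descent needs $O(L\Delta/\eta^2)$ steps without any error bound. Theorem 5.1 can also be applied to nonsmooth hard instances, such as those of [LP26]. The extensions are then sums of a Lipschitz w.c. function and a smooth one, and they are not globally Lipschitz.

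5.2. **The role of the dimension.** In fixed dimension the error bound can be exploited, though at an exponential cost.

**Proposition 5.3** (Exhaustive search)**.** *Consider functions $h:\mathbb R^M\to\mathbb R$ with $L$-Lipschitz gradient that satisfy the global error bound with constant $\ell$.*

(i) *For $0<\eta<\|\nabla h(0)\|$, a deterministic algorithm finds a point with $\|\nabla h\|\le\eta$ in at most*

$$1+(1+4L\ell)^M\big\lceil\log_2(\|\nabla h(0)\|/\eta)\big\rceil$$

*gradient evaluations.*

(ii) *Let $M\ge2$ and $L\ell\ge57$. For every randomized algorithm there is such a function, unbounded below, for which with probability at least $1/2$ none of the first $2^{M-2}$ queries has gradient norm smaller than $\|\nabla h(0)\|=1$.*

*Proof.* If $\|\nabla h(z)\|=\gamma>0$, the closed ball of radius $\ell\gamma$ around $z$ contains a critical point. This ball has a $\gamma/(2L)$-net with at most $(1+4L\ell)^M$ points, and at one of them the gradient has norm at most $\gamma/2$. Repeating the search proves (i). For (ii), apply Theorem 5.1 to $f(x)=x$ on $\mathbb R$, with $\tau=L$ and $k=M-1$, and average over $u$. □

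Since $\|\nabla h(0)\|^2\le2L\Delta$ in Corollary 5.2, item (i) shows that the dimension there must grow at least like $\log(L\Delta/\eta^2)$.

**Concluding remarks.** Every weakly convex function is the restriction of a function with a global error bound that keeps its approximate subgradients. The increase in the w.c. parameter can be as small as desired, and Theorem 3.3 gives its exact price up to an absolute factor. Some separation of critical values is therefore indispensable in [AAS24, Thm. 4.4]; among conditions of power type, the dividing exponent is $2$. We have not determined the best absolute constants, nor the least number of variables needed in Theorem 3.3(i). Our extensions are not $C^2$ or semialgebraic in general, and we make no claim about those classes.
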